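\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\prob}{\mathbf{P}}
\newcommand{\esp}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\SV}{\mathcal{S}}

\title{A short proof of the occupancy asymptotics\\ for a regime switching model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grabchak, Kelbert and Paris found the asymptotics of the expected occupancy
probabilities when a finite, irreducible and aperiodic Markov chain switches
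between regularly varying distributions. We give a short proof of their theorem
for every index $\alpha\in[0,1]$. At $\alpha=0$ we keep their additional
hypothesis and correct a misprint in the normalization. The proof averages over
the chain before summing over the letters, which reduces the theorem to an
integration by parts and dominated convergence. It uses no concentration
inequality, Tauberian theorem or de-Poissonization, and it does not assume the
result for independent samples. We also recover their general finite sample
bound.

\medskip\noindent
\textbf{Keywords:} occupancy problem, regime switching, Markov chain, regular
variation.
\end{abstract}

\section{Introduction}

Let $X=(X_n)_{n\ge1}$ be a random sequence in a finite or countable set $A$, and
put
\[
L_n(a)=\sum_{i=1}^n\ind\{X_i=a\},\qquad L_n=L_n(X_{n+1}).
\]
The expected occupancy probability $\prob\{L_n=r\}$ is the chance that
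observation $n+1$ repeats exactly $r$ earlier ones. For $r=0$ it is the expected
missing mass. \citet{GKP}, referred to below as GKP, studied these probabilities
for observations that switch between several alphabets. This note gives a simpler
proof of their main result, Theorem 5.1, which determines the exact rate of decay
under regular variation.

\subsection{Related Work}

For independent and identically distributed (iid) observations, the asymptotic
theory goes back to \citet{K67}. It is surveyed and extended by \citet{GHP}, who
use Poissonization and Tauberian theorems; see also \citet{OD}. Finite sample
bounds are given by \citet{DGP}. For Markov samples, \citet{S20,S26} and
\citet{PMT} study the concentration and estimation of the missing mass, which are
different questions from the one considered here.

The only earlier proof of the regime switching theorem that we know is that of
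GKP. It has three stages. The iid asymptotics are imported from \citet{OD} and
\citet{GHP}, with a de-Poissonization lemma of \citet{GZ}. Regimes with a
vanishing constant are treated separately by Karamata's theorems. Finally, the
sample size is replaced by the random time $L_n$. This last stage takes two lemmas
on almost sure asymptotics and a tail bound derived from the Hoeffding inequality
of \citet{GO} and a time reversal identity.

We replace the three stages by one limit, Proposition~\ref{pro:limit}. The only
results quoted, beyond elementary probability and integration, are Potter's bound
and the convergence theorem and law of large numbers for finite chains.

The individual devices are known. Integrating by parts against the counting
function, and turning to the truncated first moment at $\alpha\in\{0,1\}$, follow
\citet[Section 7]{GHP}. Rescaling and dominating by Potter's bound is the standard
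proof of an Abelian theorem \citep[Chapter 4]{BGT}; \citet{HT} recently combined
it with integration by parts in a Poissonized iid entropy problem. The bound in
Lemma~\ref{lem:kernel} is the classical Doeblin argument. What we add is the
observation that these devices apply directly to the binomial weights averaged
over the chain, so that there is no iid result to transfer.

\subsection{Regime Switching Model}

Think of $a\in A$ as a regime, equipped with a probability distribution
$P_a=(p_{a,k})_{k\ge1}$ on the positive integers. At time $n$ one observes
$Z_n=(X_n,K_n)$, where the letter $K_n$ is drawn afresh from $P_{X_n}$. That is,
\begin{equation}\label{eq:model}
\prob\{Z_1=(a_1,k_1),\dots,Z_n=(a_n,k_n)\}
=\prob\{X_1=a_1,\dots,X_n=a_n\}\prod_{i=1}^n p_{a_i,k_i}.
\end{equation}
The object of study is $\prob\{\mathcal L_n=r\}$, where
$\mathcal L_n=\sum_{i=1}^n\ind\{Z_i=Z_{n+1}\}$.

\subsection{Organization}

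Section~\ref{sec:prelim} defines the averaged binomial weights and gives two
summation formulas. Section~\ref{sec:finite} finds the limit of these weights for
a finite chain. Section~\ref{sec:model} connects them with $\mathcal L_n$ and
records the finite sample bound, which is not needed afterwards. The main theorem
is stated in Section~\ref{sec:asymp}. Section~\ref{sec:proofs} contains the
proofs, and the Appendix contains the two facts on slow variation that they use.

\subsection{Notation}

The symbols $j,m,r$ denote nonnegative integers, and $f\sim g$ means $f/g\to1$.
Let $\SV$ be the class of measurable functions $\ell:[1,\infty)\to(0,\infty)$ that
are bounded away from $0$ and $\infty$ on compact sets and are slowly varying,
meaning that $\ell(cx)\sim\ell(x)$ as $x\to\infty$ for each $c>0$. For $0<u\le1$
put
\[
\nu(a,u)=\sum_{k\ge1}\ind\{p_{a,k}\ge u\},\qquad
w(a,u)=\frac1u\sum_{k\ge1}p_{a,k}\ind\{p_{a,k}\le u\}.
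\]
Both are at most $1/u$. The first is the counting function of $P_a$, and
$\nu(a,0)$ stands for the size of the support of $P_a$.

\section{Preliminaries}\label{sec:prelim}

Here the process $X$ is arbitrary. For $0\le u\le1$ let
$B_j(m,u)=\binom mj u^j(1-u)^{m-j}$, with $B_j(m,u)=0$ for $m<j$ and $0^0=1$. The
averaged binomial weights are the polynomials
\[
\phi^a_{n,j}(u)=\esp\bigl[\ind\{X_{n+1}=a\}\,B_j(L_n(a),u)\bigr].
\]
Sums over letters can be written as integrals of these polynomials in two ways.

\begin{lem}\label{lem:parts}
Fix $a\in A$ and $n\ge1$, and write $\phi_j=\phi^a_{n,j}$. For every $r\ge0$,
\begin{align}
\sum_{k\ge1}p_{a,k}\,\phi_r(p_{a,k})
&=(r+1)\int_0^1\bigl[\phi_r(u)-\phi_{r+1}(u)\bigr]\,\nu(a,u)\rd u\label{eq:I}\\
&=\phi_r(1)+\int_0^1\bigl[(r+1)\phi_{r+1}(u)-r\phi_r(u)\bigr]\,w(a,u)\rd u.
\label{eq:II}
\end{align}
\end{lem}

\section{Finite Markov Chains}\label{sec:finite}

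Throughout this section $A$ is finite and $X$ is an irreducible, aperiodic Markov
chain with stationary distribution $\pi$ and any initial distribution. By the
convergence theorem and the law of large numbers
\citep[Theorems 1.8.3 and 1.10.2]{N97}, for each $a\in A$,
\begin{equation}\label{eq:ergodic}
\prob\{X_n=a\}\to\pi_a>0\qquad\text{and}\qquad L_n(a)/n\to\pi_a\quad\text{a.s.}
\end{equation}
The first limit holds from each of the finitely many starting states. Hence there
are an integer $t\ge1$ and a number $\delta\in(0,1]$ with
\begin{equation}\label{eq:doeblin}
\prob\{X_{i+t}=a\mid X_1,\dots,X_i\}\ge\delta\qquad(i\ge1,\ a\in A).
\end{equation}
On the scale $u=x/n$, property \eqref{eq:ergodic} gives the weights a Poisson
limit and property \eqref{eq:doeblin} dominates them.

\begin{lem}\label{lem:kernel}
Let $a\in A$, $j\ge0$ and $\gamma=\delta/(2t)$. Then
\begin{align}
\lim_{n\to\infty}\phi^a_{n,j}(x/n)&=\pi_a\,e^{-\pi_ax}\frac{(\pi_ax)^j}{j!}
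&&(x>0),\label{eq:poisson}\\
\phi^a_{n,j}(x/n)&\le2^{j+1}x^je^{-\gamma x}&&(n\ge1,\ 0<x\le n).\label{eq:dom}
\end{align}
\end{lem}

Dominated convergence now evaluates integrals of the kind found in
Lemma~\ref{lem:parts}.

\begin{pro}\label{pro:limit}
Let $h(x)=x^{\alpha-1}\ell(x)$, where $\ell\in\SV$ and $\alpha<j+1$. Let $v$ be a
measurable function on $(0,1]$ such that $0\le v(u)\le1/u$ and
$uv(u)/h(1/u)\to\kappa\in[0,\infty)$ as $u\to0$. Then, for each $a\in A$,
\[
\lim_{n\to\infty}\frac1{h(n)}\int_0^1\phi^a_{n,j}(u)\,v(u)\rd u
=\kappa\,\pi_a^\alpha\,\frac{\Gamma(j+1-\alpha)}{j!}.
\]
\end{pro}

The value $\kappa=0$ is allowed, so regimes with a vanishing constant need no
separate argument.

\section{Regime Switching Model}\label{sec:model}

Let $X$ again be an arbitrary process on a finite or countable set. The following
formula is Lemma 4.2 of GKP with the expectation taken before the sum over
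letters. It is proved below from \eqref{eq:model}.

\begin{lem}\label{lem:rep}
For $n\ge1$ and $r\ge0$,
\[
\prob\{\mathcal L_n=r\}=\sum_{a\in A}\sum_{k\ge1}p_{a,k}\,\phi^a_{n,r}(p_{a,k}).
\]
\end{lem}

\begin{theo}\label{thm:finite}
Let $c_0=1/e$ and $c_r=r+1$ for $r\ge1$. For $0\le r<n$ and $0\le\e\le1$,
\begin{align*}
\prob\{\mathcal L_n=r\}\le{}&\prob\{L_n=r\}\sup_{a\in A}\sum_{k\ge1}p_{a,k}^{r+1}
+c_r\,\esp\Bigl[\ind\{L_n>r\}\frac{\nu(X_{n+1},\e)}{L_n}\Bigr]\\
&+(r+1)\int_0^\e\esp\bigl[\ind\{L_n>r\}\,B_r(L_n,u)\,\nu(X_{n+1},u)\bigr]\rd u.
\end{align*}
\end{theo}

\begin{rem}
This implies Theorem 4.1 of GKP. Their bound has $e(r+1)/\sqrt\pi$ in place of
$c_r$ for $r\ge1$. In the last term it has $2^{r+1}$, $1-u/2$ and $\nu(\cdot,u/2)$
in place of $r+1$, $1-u$ and $\nu(\cdot,u)$. None of these replacements decreases
the right-hand side.
\end{rem}

\section{Asymptotics for the Regime Switching Model}\label{sec:asymp}

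\begin{defi}\label{def:rv}
For $\alpha\in(0,1]$, the family $(P_a)_{a\in A}$ satisfies condition
$(R_\alpha)$ if, for some $\ell\in\SV$ and some $C:A\to[0,\infty)$ that does not
vanish everywhere,
\[
\lim_{u\to0}\frac{\nu(a,u)}{u^{-\alpha}\ell(1/u)}=C(a)\qquad(a\in A).
\]
It satisfies condition $(R_0)$ if, for some $\ell_0\in\SV$ and some
$D:A\to[0,\infty)$ that does not vanish everywhere,
\[
\lim_{u\to0}\frac{w(a,u)}{\ell_0(1/u)}=D(a)\qquad(a\in A).
\]
\end{defi}

These are the hypotheses of GKP. For $\alpha=0$ they impose the condition on $\nu$
as well, but we shall not use it. The rate and the constants are
\[
\bigl(h_{\alpha,r}(x),\,F(a,r)\bigr)=
\begin{cases}
\bigl(x^{-1}\ell_0(x),\ D(a)\bigr)&\text{if }\alpha=0,\\[3pt]
\bigl(\int_x^\infty y^{-1}\ell(y)\rd y,\ C(a)\bigr)&\text{if }\alpha=1,\ r=0,\\[3pt]
\bigl(x^{\alpha-1}\ell(x),\ C(a)\,\alpha\,\Gamma(r+1-\alpha)/r!\bigr)&\text{otherwise.}
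\end{cases}
\]

\begin{theo}[GKP, Theorem 5.1]\label{thm:main}
Let $X$ be an irreducible, aperiodic Markov chain on a finite set $A$, with
stationary distribution $\pi$ and any initial distribution. Suppose that
$(R_\alpha)$ holds for some $\alpha\in[0,1]$. Then, for every $r\ge0$,
\begin{equation}\label{eq:main1}
\lim_{n\to\infty}\frac{\prob\{\mathcal L_n=r\}}{h_{\alpha,r}(n)}
=\sum_{a\in A}\pi_a^\alpha F(a,r)
\end{equation}
and
\begin{equation}\label{eq:main2}
\lim_{n\to\infty}
\frac{\prob\{\mathcal L_n=r\}}{\esp[\ind\{L_n>r\}\,h_{\alpha,r}(L_n)]}
=\frac{\sum_{a\in A}\pi_a^\alpha F(a,r)}{\sum_{a\in A}\pi_a^\alpha}.
\end{equation}
\end{theo}

\begin{rem}
The arXiv text of GKP has two misprints in the statement for $\alpha=0$. Their
condition (5.1) has $p_k$ for $p_{a,k}$, and $h_{0,r}(x)$ is printed as
$\ell_0(x)$, without the factor $x^{-1}$. That factor is necessary: by
\eqref{eq:main1}, $\prob\{\mathcal L_n=r\}/\ell_0(n)$ tends to $0$ and not to
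$\sum_aD(a)$. It is also clearly intended, since it appears in their
Proposition A.1 and their proof treats $h_{\alpha,r}$ as regularly varying of
index $\alpha-1$.
\end{rem}

\begin{rem}
The case $|A|=1$ is the iid theorem, which is therefore proved here as well. Also,
the proof uses nothing about $X$ except \eqref{eq:ergodic} and \eqref{eq:doeblin}.
Theorem~\ref{thm:main} thus holds for every process on a finite set that has these
properties, Markov or not.
\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Sections \ref{sec:prelim} and \ref{sec:finite}}

\begin{proof}[Proof of Lemma \ref{lem:parts}]
Since $(m-r)\binom mr=(r+1)\binom m{r+1}$, we have for all $m$
\begin{equation}\label{eq:deriv}
u\,\partial_uB_r(m,u)=rB_r(m,u)-(r+1)B_{r+1}(m,u).
\end{equation}
The coefficients do not involve $m$, so averaging gives
$u\phi_r'=r\phi_r-(r+1)\phi_{r+1}$, and hence
$(u\phi_r)'=(r+1)(\phi_r-\phi_{r+1})$. For $p\in[0,1]$,
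\[
p\,\phi_r(p)=\int_0^1(u\phi_r(u))'\,\ind\{p\ge u\}\rd u
=p\,\phi_r(1)-\int_0^1\phi_r'(u)\,p\,\ind\{p\le u\}\rd u.
\]
Put $p=p_{a,k}$ and sum over $k$ to get \eqref{eq:I} and \eqref{eq:II}. Fubini's
theorem applies because $\phi_r$ is a polynomial and $\sum_kp_{a,k}=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
Fix $x>0$ and let $q=e^{-\pi_ax}(\pi_ax)^j/j!$. By \eqref{eq:ergodic} and the
Poisson limit of the binomial law, $B_j(L_n(a),x/n)\to q$ a.s. These variables lie
in $[0,1]$, so
\[
\bigl|\phi^a_{n,j}(x/n)-q\,\prob\{X_{n+1}=a\}\bigr|
\le\esp\bigl|B_j(L_n(a),x/n)-q\bigr|\to0.
\]
As $\prob\{X_{n+1}=a\}\to\pi_a$, this proves \eqref{eq:poisson}.

Now let $u=x/n\in(0,1]$. For $m\le n$,
\[
B_j(m,u)\le(nu)^j(1-u/2)^{m-j}\le(2x)^j(1-u/2)^m.
\]
In $L_n(a)$ count only the visits at times $1+t,1+2t,\dots,1+st$, where
$s=\lfloor(n-1)/t\rfloor\ge n/t-1$. Conditioning successively and using
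\eqref{eq:doeblin}, we get
\[
\esp\bigl[(1-u/2)^{L_n(a)}\bigr]\le(1-\delta u/2)^s
\le e^{\delta u/2}e^{-\gamma x}\le2e^{-\gamma x}.
\]
The last two displays give \eqref{eq:dom}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:limit}]
The function $\rho(u)=uv(u)/h(1/u)$ is bounded on $(0,1]$, since it converges at
$0$ and is at most $1/h(1/u)$. Substituting $u=x/n$ gives
\[
\frac1{h(n)}\int_0^1\phi^a_{n,j}(u)\,v(u)\rd u
=\int_0^n\phi^a_{n,j}(x/n)\,\rho(x/n)\,\frac{\ell(n/x)}{\ell(n)}\,x^{-\alpha}\rd x.
\]
Choose $\theta\in(0,j+1-\alpha)$. By \eqref{eq:dom} and Potter's bound
\eqref{eq:potter}, the integrand is at most a constant, independent of $n$, times
$x^{j-\alpha}(x^\theta+x^{-\theta})e^{-\gamma x}$. This is integrable on
$(0,\infty)$. By \eqref{eq:poisson} and dominated convergence, the limit is
\[
\kappa\int_0^\infty\pi_a\,e^{-\pi_ax}\frac{(\pi_ax)^j}{j!}\,x^{-\alpha}\rd x
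=\kappa\,\pi_a^\alpha\,\frac{\Gamma(j+1-\alpha)}{j!}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section \ref{sec:model}}

\begin{proof}[Proof of Lemma \ref{lem:rep}]
Condition on $X_1,\dots,X_{n+1}$. By \eqref{eq:model}, the number of $i\le n$ with
$Z_i=(a,k)$ is then binomial with parameters $L_n(a)$ and $p_{a,k}$, and it is
independent of $K_{n+1}$. Hence
$\prob\{Z_{n+1}=(a,k),\ \mathcal L_n=r\}=p_{a,k}\,\phi^a_{n,r}(p_{a,k})$. Sum over
$(a,k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
Let $m>r$ and $f(p)=pB_r(m,p)$. Then $f\le c_r/m$. Indeed,
$f(p)=\frac{r+1}{m+1}B_{r+1}(m+1,p)$, and for $r=0$ we have
$f(p)\le pe^{-mp}\le1/(em)$. Moreover $f(0)=0$, and $f'\le(r+1)B_r(m,\cdot)$ by
\eqref{eq:deriv}. Following \citet{DGP}, split the letters at $\e$. Use the bound
on $f$ when $p_{a,k}\ge\e$ and integrate the bound on $f'$ when $p_{a,k}<\e$. This
gives
\[
\sum_kp_{a,k}B_r(m,p_{a,k})
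\le\frac{c_r\,\nu(a,\e)}m+(r+1)\int_0^\e B_r(m,u)\,\nu(a,u)\rd u.
\]
The left side equals $\sum_kp_{a,k}^{r+1}$ for $m=r$ and vanishes for $m<r$. By
Lemma~\ref{lem:rep}, its expectation at $(a,m)=(X_{n+1},L_n)$ is
$\prob\{\mathcal L_n=r\}$.
\end{proof}

\subsection{Proofs for Section \ref{sec:asymp}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $h=h_{\alpha,r}$. In all cases $x^{1-\alpha}h(x)$ belongs to $\SV$. For
$\alpha=1$, $r=0$ this follows from Lemma~\ref{lem:tail}; the integral defining
$h$ is finite because $\int_0^1\nu(a,u)\rd u=1$ and some $C(a)$ is positive. Thus
Proposition~\ref{pro:limit} is available for $h$. By \eqref{eq:potter}, $1/h(n)$
grows at most polynomially, so \eqref{eq:dom} at $x=n$ gives, for all $a$ and $j$,
\begin{equation}\label{eq:small}
\prob\{X_{n+1}=a,\ L_n=j\}=\phi^a_{n,j}(1)=o(h(n)).
\end{equation}

\medskip\noindent\emph{The first limit.}
Fix $a$ and let $S_n=\sum_kp_{a,k}\,\phi^a_{n,r}(p_{a,k})$. By
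Lemma~\ref{lem:rep}, it suffices to show that $S_n/h(n)\to\pi_a^\alpha F(a,r)$.

If $0<\alpha<1$, or if $\alpha=1$ and $r\ge1$, apply Proposition~\ref{pro:limit}
to \eqref{eq:I}, with $v=\nu(a,\cdot)$, $\kappa=C(a)$ and $j=r,\,r+1$:
\[
\frac{S_n}{h(n)}\to C(a)\,\pi_a^\alpha\,(r+1)
\Bigl[\frac{\Gamma(r+1-\alpha)}{r!}-\frac{\Gamma(r+2-\alpha)}{(r+1)!}\Bigr]
=C(a)\,\pi_a^\alpha\,\frac{\alpha\,\Gamma(r+1-\alpha)}{r!}.
\]

If $\alpha=0$, apply it to \eqref{eq:II}, with $v=w(a,\cdot)$ and $\kappa=D(a)$.
The term $\phi^a_{n,r}(1)$ is negligible by \eqref{eq:small}, so
$S_n/h(n)\to(r+1)D(a)-rD(a)=D(a)$.

If $\alpha=1$ and $r=0$, then $(R_1)$ gives, as $u\to0$,
\[
\sum_k\min\{p_{a,k},u\}=\int_0^u\nu(a,y)\rd y=(C(a)+o(1))\,h(1/u).
\]
The left side differs from $uw(a,u)$ by at most $u\nu(a,u)=O(\ell(1/u))$, which is
$o(h(1/u))$ by Lemma~\ref{lem:tail}. So Proposition~\ref{pro:limit} applies with
$v=w(a,\cdot)$, $\kappa=C(a)$ and $j=1$. Since $r=0$, this is the only integral in
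\eqref{eq:II}, and with \eqref{eq:small} we get $S_n/h(n)\to C(a)\pi_a$. This
proves \eqref{eq:main1}.

\medskip\noindent\emph{The second limit.}
This is a consequence of the first. Choose $b\in A$ with $F(b,r)>0$ and put
\[
g(m)=\frac1{F(b,r)}\sum_kp_{b,k}B_r(m,p_{b,k}).
\]
If every regime has the distribution $P_b$, then $(R_\alpha)$ holds with the same
$h$, and Lemma~\ref{lem:rep} reads
$\prob\{\mathcal L_n=r\}=F(b,r)\,\esp g(L_n)$. Apply \eqref{eq:main1} to this
model, first with a one-state chain and then with $X$. We obtain
\[
g(n)\sim h(n)\qquad\text{and}\qquad\esp g(L_n)\sim h(n)\sum_a\pi_a^\alpha.
\]
Given $\e>0$, take $M>r$ such that $|h(m)-g(m)|\le\e g(m)$ for $m\ge M$. Then
\[
\bigl|\esp[\ind\{L_n>r\}h(L_n)]-\esp g(L_n)\bigr|
\le\e\,\esp g(L_n)+O\bigl(\prob\{L_n<M\}\bigr),
\]
and the last term is $o(h(n))$ by \eqref{eq:small}. Since $\e$ is arbitrary,
$\esp[\ind\{L_n>r\}h(L_n)]\sim h(n)\sum_a\pi_a^\alpha$. Together with
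\eqref{eq:main1}, this gives \eqref{eq:main2}.
\end{proof}

\appendix
\section{Regular Variation}

We use Potter's bound in the following form \citep[Theorem 1.5.6(ii)]{BGT}. For
$\ell\in\SV$ and $\theta>0$ there is a finite constant $c$ such that
\begin{equation}\label{eq:potter}
\frac{\ell(y)}{\ell(z)}\le c\max\bigl\{(y/z)^\theta,(z/y)^\theta\bigr\}
\qquad(y,z\ge1).
\end{equation}
The next fact is also classical \citep[Proposition 1.5.9b]{BGT}. We include its
short proof.

\begin{lem}\label{lem:tail}
Let $\ell\in\SV$, and suppose that $\ell_1(x)=\int_x^\infty y^{-1}\ell(y)\rd y$ is
finite. Then $\ell(x)/\ell_1(x)\to0$ as $x\to\infty$, and $\ell_1\in\SV$.
\end{lem}

\begin{proof}
By Fatou's lemma,
$\ell_1(x)/\ell(x)=\int_1^\infty\frac{\ell(xy)}{\ell(x)}\frac{\mathrm dy}y\to\infty$.
The function $\ell_1$ is positive and locally absolutely continuous. Hence, for
each $c>0$,
\[
\log\frac{\ell_1(x)}{\ell_1(cx)}
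=\int_x^{cx}\frac{\ell(y)}{\ell_1(y)}\frac{\mathrm dy}y\to0.\qedhere
\]
\end{proof}

\end{document}
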